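\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\mx}{\mu_{\max}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Regret Bounds for Admission Control\\ with State-Dependent Arrival Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Admission control to an $M/M/c/S$ queue with $m$ job classes and unknown constant arrival rates can be learned with expected regret $O(S\log T+\sqrt{mT\log T})$. This is a theorem of Weber, Bu\v{s}i\'c and Zhu, who conjectured an extension to arrival rates that decrease with the queue length, at the price of a factor $\sqrt S$ in the leading term. We show that this price can be avoided. For arbitrary non-increasing rates, a model with $mS$ unknown parameters, we give an algorithm with expected regret $O(\sqrt{cT\log T}+\sqrt T\log^3T+c\log^2T)$. The bound depends neither on $S$ nor on $m$, and it holds at every load. If the rates are known to be constant while a server is free, $c$ disappears from the first term. We also prove a lower bound of order $\sqrt{cT}$ for non-increasing rates, and one of order $\sqrt{ST}$ for a single server when monotonicity is dropped.
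\end{abstract}

\section{Introduction}

The operator of a finite queue must decide which arriving jobs to admit. An admitted job brings a reward that depends on its class and on how long it will wait. It also takes a place that a more valuable job could have used. The right trade-off depends on the arrival rates. When these are unknown, the regret measures the revenue lost while learning them.

In many services, customers see the queue and some of them turn away when it is long. The operator then faces arrival rates that decrease with the state in an unknown way. This changes the learning problem. With constant rates, every arrival is informative about the whole model, whatever the operator does. With state-dependent rates, the operator observes only the rates of the states that its own policy visits. One would expect to pay for each state separately. We prove that the waiting room, however large, costs only a polylogarithmic factor in the horizon.

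\subsection{Related work}

Feinberg and Yang \cite{FY} described the optimal policies of the multi-class $M/M/c/S$ queue with holding costs and known constant arrival rates.

The closest work is that of Weber, Bu\v{s}i\'c and Zhu \cite{WBZ}. For unknown constant rates, their algorithm UCRL-AC has expected regret $O(S\log T+\sqrt{mT\log T})$ \cite[Theorem 6.2]{WBZ}. In their conclusion, they conjecture that it can be adapted to non-increasing state-dependent rates, with a leading term of order $\sqrt{mST\log T}$.

General algorithms for Markov decision processes (MDPs), starting with UCRL2 \cite{JOA}, allow state-dependent rates. The minimax bounds of Zhang and Ji \cite{ZJ} and of Boone and Zhang \cite{BZ} grow with the square root of the number of state-action pairs. So does the variance-dependent bound of Zamir, Zurek and Chen \cite{ZZC}. In our problem this factor is of order $\sqrt{mS}$.

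Some bounds for queues avoid the size of the state space. Anselmi, Gaujal and Rebuffi \cite{AGR} obtained such a leading term for speed control with impatient jobs. Chen, Hong and Liu \cite{CHL} recently studied pricing with unknown non-increasing state-dependent demand. With $\ell$ prices, their regret over $T$ regenerative cycles is $O(\sqrt{\ell T}\log(\ell T))$. They assume a known stability margin beyond a known queue length, and their constant depends on both. Their feedback is weaker than ours, since they see demand only at the posted price. In both works, long queues are rare under every policy. We make no such assumption: the queue may be critical or overloaded, and an optimal policy may spread its time over very many states.

Single-class admission control with unknown constant arrival and service rates is studied by Cohen, Subramanian and Zhang \cite{CSZ} and by Singh, Shekhar and Subramanian \cite{SSS}.

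We borrow several ideas. Optimism comes from \cite{JOA}, and the use of a bounded relative bias from \cite{WBZ}. Differences of the bias are estimated from trajectories in \cite{ZJ,BZ}. Aiming at a prescribed reward is known as satisficing \cite{RSL}, and a promised gain is tested against the collected reward in \cite{MNOR}. Our lower bounds use the change-of-measure argument of \cite{ACFS}.

\subsection{Contributions}

\begin{enumerate}[label=(\roman*),wide,labelindent=0pt]
\item We introduce Target Bisection for Admission Control (TB-AC). For non-increasing rates its regret is $\tilde O(\sqrt{cT})$, uniformly in $S$, $m$ and the load. This gives the extension conjectured in \cite{WBZ} through a different algorithm, and removes $S$ and $m$ from every term.
\item We give a finer bound when some states are known to share their rates. If customers turn away only when all servers are busy, the regret is $O(\sqrt T\log^3T+c\log^2T)$. In the model of \cite{WBZ}, the same theorem also yields their bound without the factor $\sqrt m$.
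\item We estimate the relative bias in a waiting state with error $O(\sqrt T/A)$, where $A$ is the number of jobs admitted there. The error does not accumulate over the states, and no mixing time is involved.
\item We show that the factor $\sqrt c$ is necessary, and that without monotonicity a factor $\sqrt S$ is necessary.
\end{enumerate}

Sections \ref{sec:problem} and \ref{sec:background} give the model and the tools. Section \ref{sec:algo} defines TB-AC, and Section \ref{sec:bias} states the properties of the bias on which it rests. Sections \ref{sec:regret} and \ref{sec:lower} contain the upper and lower bounds. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Admission Control Problem}

The queue has $c$ exponential servers of rate $\mu$ and room for $S\ge c$ jobs. Its state $X_u$ is the number of jobs present at time $u$. In state $s$, departures occur at rate $\mu(s)=\min(s,c)\mu$. We write $\mx=c\mu$.

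In a state $s<S$, jobs of class $i\in\{1,\dots,m\}$ arrive at rate $\lambda^{(i)}(s)\ge0$. The operator sees the class and then admits or rejects the job. Admission earns $r^{(i)}(s)\le R_{\max}$, the immediate reward minus the expected holding cost. We call this number the \emph{value} of the job. We assume that
\[
\lambda^{(i)}(s)\text{ and }r^{(i)}(s)\text{ are non-increasing in }s,\qquad \sum_i\lambda^{(i)}(s)\le\Lambda_{\max}.
\]
The arrival rates are unknown. All other parameters are known, including the horizon $T$. Constant rates give the model of \cite{WBZ}.

Let $\rho^*$ be the optimal long-run average reward. As in \cite{WBZ}, the regret is
\[
\Delta(T)=T\rho^*-(\text{total value of the jobs admitted in }[0,T]).
\]

\subsection{Head and Tail of the Birth-and-Death Process}

To treat several models at once, we let the operator know an integer $s_0\in[c,S]$ and a partition of $\{0,\dots,s_0-1\}$ into $d$ groups, such that the states of a group have the same arrival rates. The states $s<s_0$ form the \emph{head} and the others form the \emph{tail}. This is no restriction, because $s_0=d=c$ is always a valid choice.

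We assume $X_0\le s_0$. A longer initial queue can first be drained at an expected cost of at most $R_{\max}$ per job, since $\rho^*\le\mx R_{\max}$.

Except in the statements of the theorems, we rescale time and rewards so that $\Lambda_{\max}=R_{\max}=1$. The horizon becomes $n=\Lambda_{\max}T$.

\section{Background}\label{sec:background}

\subsection{Bellman Equation}

For $s<S$ and real $x$, define
\[
G_s(x)=\sum_i\lambda^{(i)}(s)\big(r^{(i)}(s)-x\big)^+,\qquad
\Lambda_s(x)=\sum_i\lambda^{(i)}(s)\ind\{r^{(i)}(s)>x\},
\]
and put $G_S=\Lambda_S=0$. Both functions are non-increasing in $s$ and in $x$. For $x\le x'$,
\begin{equation}\label{eq:slope}
\Lambda_s(x')(x'-x)\le G_s(x)-G_s(x')\le\Lambda_s(x)(x'-x).
\end{equation}
For a vector $b=(b(0),\dots,b(S-1))$, let
\[
F_s(b)=G_s(b(s))+\mu(s)b(s-1),
\]
where the first term is zero at $s=S$ and the second is zero at $s=0$.

State $0$ is reachable from every state under every policy, so the MDP is unichain. The average-reward optimality equation of a finite unichain MDP has a solution $(\rho^*,h^*)$ \cite[Sections 8.4 and 11.5]{P}. In terms of the relative bias $b^*(s)=h^*(s)-h^*(s+1)$, it reads
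\begin{equation}\label{eq:bellman}
F_s(b^*)=\rho^*,\qquad 0\le s\le S.
\end{equation}

Admissions in state $s$ alternate with departures from state $s+1$. Also, $v\le(v-b(s))^++b(s)$. Hence, for any $b\in[0,1]^S$, the value admitted during an interval that ends at time $u$ is at most
\begin{equation}\label{eq:dual}
\sum_{\text{arrivals}}(v-b(s))^++\sum_{\text{departures}}b(s-1)+X_u.
\end{equation}
Here and below, $s$ is the state just before an event and $v$ is the value of the arriving job. Together, the two sums have a compensator that grows at rate $F_s(b)$ in state $s$.

\subsection{Concentration}

Put $L=\lceil6\ln n\rceil$ and $\psi(V)=3\sqrt{L(V+L)}$. We use the following form of Freedman's inequality \cite{F}, proved in Appendix \ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $M$ be a sum of predictable weights in $[-1,1]$ over the arrivals and departures, minus its compensator. The weights may depend on the job class. Let $V$ be the predictable quadratic variation of $M$. For $n\ge8$, with probability at least $1-n^{-5}$, we have $|M_u|\le\psi(V_u)$ at all times $u$ such that $V_u\le n^2$.
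\end{lemma}

\section{Target Bisection for Admission Control}\label{sec:algo}

TB-AC is a sequence of \emph{trials}. A trial has a target $\rho\in[0,\min(1,\mx)]$ and a length $t\le n$. It tries to earn reward at rate $\rho$ for a time $t$. We set
\[
N=\lceil\sqrt t\rceil,\qquad B=7\sqrt t.
\]
A trial is divided into \emph{runs}. Each run has a \emph{cap} $K$ with $s_0\le K\le\min(S,s_0+N)$. During the run, a job of value $v$ arriving in state $s$ is admitted if and only if
\[
s<K\quad\text{and}\quad v>\max\{p(s),f(s)\}.
\]
The \emph{price} $p(s)\ge0$ estimates a relative bias from below. The \emph{floor} $f(s)\ge0$ removes overload.

Steps 1 and 2 define prices and floors, Step 3 selects the caps, and Step 4 selects the targets. We first assume $s_0<S$. The simpler case $s_0=S$ is described at the end of Step 3.

\subsection{Step 1: Prices}

Prices at time $u$ use only the observations made strictly before $u$.

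\textbf{Tail.} Let $\tau(s)$ be the time spent in state $s$ during the current run. Let $A(s)$ be the number of jobs admitted in state $s$ during the run, and define
\[
\phi_s(y)=\sum_{\text{jobs admitted in }s}\big(v-y/A(s)\big)^+.
\]
This function is zero if $A(s)=0$, and in particular for $s=K$. It is always non-increasing and $1$-Lipschitz. Starting from $y(K)=0$, compute
\begin{equation}\label{eq:y}
y(s-1)=\big[\rho\tau(s)-\phi_s(y(s))\big]^+,\qquad s=K,\dots,s_0.
\end{equation}
For $s_0-1\le s<K$, the price $p(s)$ is the supremum of $(y(s)-B)/A(s)$ over the past times of the run at which $A(s)\ge1$, clipped to $[0,\rho/\mx]$. It is zero if there is no such time.

\textbf{Head.} Here we use all observations since time $0$. Let $\tau$ be the time spent in the group of $s$, and let $\nu_i$ be the number of class $i$ arrivals seen in that group. For $\tau>0$ and $x\ge0$, put
\[
\hat G_s(x)=\frac1\tau\sum_i\nu_i\big(r^{(i)}(s)-x\big)^+,\qquad \beta=\frac{\psi(\tau)}\tau+\frac1n.
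\]
Let $\bar G_s(x)$ be the minimum of $1$ and the infimum of $\hat G_s(x)+\beta$ over all past times. Starting from the price $p(s_0-1)$ defined above, compute
\begin{equation}\label{eq:head}
p(s-1)=\frac{\big[\rho-\bar G_s(p(s))\big]^+}{\mu(s)},\qquad s=s_0-1,\dots,1.
\end{equation}
Since $\bar G_s(x)$ is non-increasing in $x$ and in time, all prices are non-decreasing during a run. We say that the target is \emph{plausible} if
\begin{equation}\label{eq:plausible}
\bar G_0(p(0))\ge\rho\quad\text{and}\quad p(s)\le1\text{ for all }s<s_0.
\end{equation}

\subsection{Step 2: Floors}

If $\mx\ge1$, all floors are set to zero from the start. Otherwise, define the blocks
\[
I_k=\{s:W_k\le s-s_0<2W_k\},\qquad W_k=900L\cdot2^k,\quad k\ge0.
\]
The floors below $I_1$ are set to zero. The floor of each block $I_{k+1}$ is set once, after the queue first reaches that block, and is kept for all later trials. Until then it is \emph{unset}, and we read it as zero in formulas.

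To set it, let $z$ be $\mx$ times the total time spent so far in the preceding block $I_k$. Let $\nu(x)$ be the number of arrivals of value greater than $x$ seen in $I_k$. The floor of $I_{k+1}$ is the smallest $x\in\{0,n^{-2},2n^{-2},\dots\}$ such that
\begin{equation}\label{eq:floor}
\nu(x)\le(1+L/W_k)z+\psi(2z).
\end{equation}

\subsection{Step 3: Search for the Cap}

The \emph{tail deficit} of a run is the observable quantity
\[
Y=\rho\cdot(\text{time in the tail})-(\text{value admitted in tail states})-\sum_{\text{departures from }s_0}p(s_0-1).
\]
Each price in the sum is taken at the time of the departure.

A trial keeps a set of candidate caps, initially $\{s_0,\dots,\min(S,s_0+N)\}$. Before each run it \emph{drains} the queue, by rejecting all jobs until the state is below $s_0$. It then sets the floor of any block that has been reached and is still unset. The run uses a median candidate $K$, and stops at the first of the following events.
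\begin{enumerate}[label=(S\arabic*)]
\item The target is not plausible. All candidates $\le K$ are removed.
\item $Y$ reaches $C_1BL^2$, where $C_1=3\cdot10^4$. All candidates $\ge K$ are removed.
\item The queue enters a block whose floor is unset, or the run has lasted $t/L$.
\end{enumerate}
The trial \emph{fails} when no candidate is left. It \emph{succeeds} when it has lasted $t$, drains included.

When $s_0=S$, a trial is a single run with $K=S$, zero floors and the fixed price $p(S-1)=\rho/\mx$. There is no drain. The trial fails if the target ceases to be plausible, and succeeds after time $t$.

\subsection{Step 4: Search for the Target}

Let $C_2\ge2$ be the absolute constant of Proposition \ref{prop:trial} below, and define
\[
\Phi(t)=C_2\big(\sqrt{at}+a'\big),\qquad
(a,a')=\begin{cases}(dL+L^6,\ s_0L)&\text{if }s_0<S,\\ (dL,\ S)&\text{if }s_0=S.\end{cases}
\]

\noindent\textbf{Algorithm TB-AC} (interrupted at time $n$).
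\begin{enumerate}
\item Set $\rho_-=0$ and $\delta=\min(1,\mx)$.
\item Let $t$ be the solution of $\Phi(t)/t=\delta/8$. If $t\ge n$, go to line 4.
\item Run a trial of length $t$ with target $\rho_-+\delta/2$. If it succeeds, add $\delta/4$ to $\rho_-$. In either case, multiply $\delta$ by $3/4$ and return to line 2.
\item Run a trial of length $n$ with target $\rho_--2/\sqrt n$. If this target is negative, or once the trial fails, reject all jobs.
\end{enumerate}

\section{Bounding the Bias}\label{sec:bias}

The two results of this section are proved in Appendix \ref{app:bias}. Bounds on the relative bias and its monotonicity are classical for constant rates \cite{FY}; see also \cite[Theorem 6.1]{WBZ}. We need the following version for non-increasing rates.

\begin{proposition}\label{prop:bias}
We have $0\le\rho^*\le\min(1,\mx)$. Moreover, for $s<S$:
\begin{enumerate}[label=(\roman*)]
\item $0\le b^*(s)\le\min\{1,\rho^*/\mu(s+1)\}$.
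\item $G_s(x)+\mx x\ge\rho^*$ for all $x\ge b^*(s)$. In particular, $b^*(s)\ge b^*(s-1)$ if $s\ge c$.
\item If $s\ge c$, $\alpha>0$ and $\Lambda_s(x)\ge(1+\alpha)\mx$, then $b^*(s)\ge x-(1+\alpha)^{-(s-c+1)}$.
\end{enumerate}
\end{proposition}

Part (iii) justifies the floors. If the jobs of value above $x$ overload the queue far into the waiting room, then rejecting the others there costs almost nothing.

We now identify the cap that Step 3 looks for. Fix an integer $N\ge1$. For $s_0\le K\le S$, define $w_K(K-1)=\rho^*/\mx$ and
\begin{equation}\label{eq:w}
w_K(s-1)=\max\Big\{b^*(s-1),\ \frac{\rho^*-1/N-G_s(w_K(s))}{\mx}\Big\},\qquad s=K-1,\dots,s_0.
\end{equation}

\begin{proposition}\label{prop:cap}
We have $w_K\ge b^*$ on $\{s_0-1,\dots,K-1\}$. There is an integer $K^*\in[s_0,\min(S,s_0+N)]$ such that:
\begin{enumerate}[label=(\roman*)]
\item if $K\ge K^*$, then $w_K(s_0-1)=b^*(s_0-1)$;
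\item if $K\le K^*$ and $s_0\le s\le K-3$, then
$\displaystyle\Lambda_s(w_K(s))\ge\mx\Big(1-\frac{\ln N}{K-2-s}\Big)$.
\end{enumerate}
\end{proposition}

Informally, a cap above $K^*$ loses little gain. A cap below $K^*$ ensures that good jobs arrive almost as fast as they can be served.

\section{Regret Analysis}\label{sec:regret}

The main step is a guarantee for each trial.

\begin{proposition}\label{prop:trial}
There are absolute constants $C_2$ and $n_0$ such that, if $n\ge\max(n_0,a,s_0)$, the following holds with probability at least $1-1/n$ for all trials of TB-AC. If a trial has target $\rho$ and length $t$, then:
\begin{enumerate}[label=(\roman*)]
\item at every elapsed time $u$ up to its end, the value it has admitted lies between $\rho u-\Phi(t)$ and $\rho^*u+\Phi(t)$;
\item it does not fail if $\rho\le\rho^*-2/\sqrt t$.
\end{enumerate}
\end{proposition}

Here is why $S$ disappears. After $A$ admissions in a tail state, its price is accurate to within $2B/A$. A class that is worse than the correct price by $g$ is therefore accepted only during the first $O(B/g)$ admissions. The state thus costs $O(B)$ times the ratio of bad arrivals to good ones, whatever the number of classes. The floors and Proposition \ref{prop:cap}(ii) bound this ratio by $O\big(L/(s-s_0)+L/(K-s)\big)$, except in $O(L)$ states at the two ends. Its sum over the tail is $O(L^2)$.

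\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every instance of Section \ref{sec:problem} with $n=\Lambda_{\max}T\ge2$, TB-AC satisfies
\begin{equation}\label{eq:main1}
\E{\Delta(T)}\le CR_{\max}\Big(\sqrt{dn\log n}+\sqrt n\log^3n+s_0\log^2n\Big).
\end{equation}
If $s_0=S$, it satisfies
\begin{equation}\label{eq:main2}
\E{\Delta(T)}\le CR_{\max}\Big(\sqrt{dn\log n}+S\log n\Big).
\end{equation}
\end{theorem}

Both results are proved in Appendix \ref{app:regret}. The table lists the main cases. Its first row is the main result.

\begin{center}
\begin{tabular}{lll}
\hline
Knowledge of the rates & $(s_0,d)$ & Order of the regret\\
\hline
Non-increasing & $(c,c)$ & $\sqrt{cT\log T}+\sqrt T\log^3T+c\log^2T$\\
Non-increasing, constant for $s<c$ & $(c,1)$ & $\sqrt T\log^3T+c\log^2T$\\
Non-increasing & $(S,S)$ & $\sqrt{ST\log T}+S\log T$\\
Constant & $(S,1)$ & $\sqrt{T\log T}+S\log T$\\
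\hline
\end{tabular}
\end{center}

The third row is the bound conjectured in \cite{WBZ} and the fourth is the bound proved there, each without the factor $\sqrt m$. Unlike \cite{WBZ}, we need no lower bound on the total arrival rate, and there is no factor $1+\Lambda_{\max}/\mx$.

\textbf{Infinite server case.} In rescaled units, let $c_n=\lceil2/\mu\rceil+\lceil\log_2n\rceil$ and suppose $c>c_n$. Let $q$ be the stationary law of the optimal policy that admits when $v>b^*(s)$. For $s\ge\lceil2/\mu\rceil$ we have $q(s+1)\le q(s)/2$, so $\sum_{s\ge c_n}q(s)\le2/n$. Truncating the queue at $c_n$ increases the probability of each remaining state. Since the reward rates lie in $[0,1]$, the gain falls by at most $2/n$. We may therefore run TB-AC with $S=c=c_n$, at an extra regret of at most $2$. Then \eqref{eq:main2} depends on neither $S$ nor $c$.

\textbf{Unknown horizon.} UCRL-AC does not need to know $T$. To obtain the same property, restart TB-AC with doubling horizons and drain the queue to $s_0$ before each restart. The square-root terms form geometric sums. Only the last terms of \eqref{eq:main1} and \eqref{eq:main2} gain a factor $\log n$.

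\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider two classes with rewards $R_{\max}$ and $R_{\max}/2$, no holding cost, $\mx=\Lambda_{\max}/4$ and an initially empty queue. There is an absolute constant $C$ such that the following holds for every algorithm.
\begin{enumerate}[label=(\roman*)]
\item If $S\ge c\ge120$ and $n\ge Cc^3$, there are non-increasing arrival rates for which $\E{\Delta(T)}\ge R_{\max}\sqrt{cn}/2000$.
\item If $c=1$, $S\ge120$ and $n\ge CS$, there are arrival rates, not required to be monotone, for which $\E{\Delta(T)}\ge R_{\max}\sqrt{Sn}/2000$.
\end{enumerate}
In both cases the total arrival rate is at most $\Lambda_{\max}$ in every state.
\end{theorem}

The proof is in Appendix \ref{app:lower}. In the range of (i), the two theorems show that the minimax regret is $\tilde\Theta(R_{\max}\sqrt{cn})$, for every buffer size and every number of classes $m\ge2$.

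\section{Conclusion and Future Work}

With non-increasing arrival rates, the cost of learning admission control is governed by the number of servers. The size of the waiting room and the number of classes do not enter the bound.

We have not determined the exact logarithmic factor. Our numerical constants are large, and we make no claim about practical performance. Unknown service rates, and feedback in which rejected jobs are not observed, are natural next cases.

\appendix

\section{Concentration}\label{app:conc}

\paragraph{Proof of Lemma \ref{lem:conc}}
We have $e^x-1-x\le x^2$ for $|x|\le1$. Hence $\exp(\pm\theta M-\theta^2V)$ is a supermartingale for $0<\theta\le1$. By the maximal inequality, with probability at least $1-2e^{-L}$, we have $|M_u|\le\theta V_u+L/\theta$ for all $u$.

Take a union bound over the powers of $2$ in $[1/n,1]$. The failure probability is at most $2(1+\log_2n)n^{-6}\le n^{-5}$. If $V_u\le L$, use $\theta=1$. If $L<V_u\le n^2$, use the smallest power of $2$ that is at least $\sqrt{L/V_u}$, which gives $|M_u|\le3\sqrt{LV_u}$. \qed

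\section{The Bias for Non-Increasing Arrival Rates}\label{app:bias}

\paragraph{Proof of Proposition \ref{prop:bias}}
(i) Suppose $b^*$ is negative somewhere. Let $s$ and $s'$ be the first and last such states. Equation \eqref{eq:bellman} at $s$ gives $\rho^*\ge G_s(0)$. At $s'+1$ it gives $\rho^*<G_{s'+1}(0)\le G_s(0)$, a contradiction. So $b^*\ge0$ and $\rho^*\ge0$.

Since $G_{s+1}\ge0$, equation \eqref{eq:bellman} gives $b^*(s)\le\rho^*/\mu(s+1)$. Suppose $s$ is the first state with $b^*(s)>1$. Then $G_s(b^*(s))=0$, so $\rho^*\le\mu(s)\le\mu(s+1)$. This gives $b^*(s)\le1$, a contradiction. Finally, $\rho^*=G_0(b^*(0))\le1$ and $\rho^*=\mx b^*(S-1)\le\mx$.

(ii) Let $j$ be the first state with $s<j<S$ and $b^*(j)\ge x$, or $j=S$ if there is none. Then $0\le b^*(j-1)\le x$, and
\[
\rho^*=F_j(b^*)\le G_j(x)+\mx x\le G_s(x)+\mx x.
\]
For $s\ge c$, take $x=b^*(s)$ and compare with \eqref{eq:bellman} to get $b^*(s)\ge b^*(s-1)$.

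(iii) We may assume $x>b^*(s)$. For $c\le j\le s$, part (ii) gives $x>b^*(j)$. By \eqref{eq:slope}, \eqref{eq:bellman} and (ii),
\[
(1+\alpha)\mx\big(x-b^*(j)\big)\le G_j(b^*(j))-G_j(x)\le\mx\big(x-b^*(j-1)\big).
\]
Iterate from $j=s$ down to $j=c$. The claim follows because $\Lambda_s(x)>0$ implies $x<1$, so that $x-b^*(c-1)\le1$. \qed

\paragraph{Proof of Proposition \ref{prop:cap}}
Proposition \ref{prop:bias}(i) and \eqref{eq:w} give $b^*\le w_K\le\rho^*/\mx$. In particular, $w_{K+1}(K-1)\le w_K(K-1)$. The recursion \eqref{eq:w} is monotone, so $w_{K+1}\le w_K$ on the domain of $w_K$.

By \eqref{eq:bellman}, if $w_K(s)=b^*(s)$, then $w_K(s-1)=b^*(s-1)$. Since $b^*(S-1)=\rho^*/\mx$, we get $w_S=b^*$. Let $K^*$ be the smallest $K\ge s_0$ with $w_K(s_0-1)=b^*(s_0-1)$. Part (i) follows from monotonicity in $K$.

Suppose $s_0\le K<K^*$. Then $w_K>b^*$ everywhere on its domain, so the maximum in \eqref{eq:w} is always attained by its second argument. Proposition \ref{prop:bias}(ii) then gives $\mx w_K(s-1)\le\mx w_K(s)-1/N$. Hence
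\[
0<\mx w_K(s_0-1)\le\rho^*-(K-s_0)/N,
\]
and $K<s_0+N$. This proves $K^*\le s_0+N$.

For (ii), put $x=w_K(s)$, $\theta=\Lambda_s(x)/\mx$ and $g(j)=\max\{x,b^*(j)\}$. For $s<j\le K-2$,
\[
G_j(g(j))+\mx g(j-1)\ge\rho^*.
\]
This follows from \eqref{eq:bellman} if $g(j)=b^*(j)$, and from Proposition \ref{prop:bias}(ii) if $g(j)=x$.

Let $e(j)=\mx\big(w_{K-1}(j)-g(j)\big)$. Since $K-1<K^*$, the vector $w_{K-1}$ follows the second argument in \eqref{eq:w}. Using \eqref{eq:slope} and $\Lambda_j(g(j))\le\Lambda_s(x)$, we obtain
\[
e(j-1)\le G_j(g(j))-G_j(w_{K-1}(j))-1/N\le\theta\,e(j)^+-1/N.
\]
As $e(K-2)\le\rho^*\le1$, this gives $e(s)\le\theta^{K-2-s}-1/N$. On the other hand, $g(s)=w_K(s)\le w_{K-1}(s)$, so $e(s)\ge0$. Therefore
\[
\theta\ge N^{-1/(K-2-s)}\ge1-\frac{\ln N}{K-2-s}.
\]
This proves (ii). \qed

\section{Regret Analysis}\label{app:regret}

Throughout this appendix, $n\ge\max(n_0,a,s_0)$ for a large absolute constant $n_0$. Constants hidden in $O(\cdot)$ are absolute and do not depend on $C_2$.

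\textbf{Numbers of trials and runs.} In line 2 of TB-AC we have $t\ge8\Phi(t)\ge\sqrt{at}$, so every trial has $t\ge a$. The function $\Phi$ increases and $\Phi(t)/t$ decreases. Successive lengths in line 3 therefore grow by a factor of at least $4/3$. It follows that there are at most $L$ trials, and that the state never exceeds $s_0+N$ for the current value of $N$.

In a trial, at most $L$ runs end by (S1) or (S2), since each of these halves the set of candidates. At most $L$ runs end at a new block, and at most $L$ runs last for $t/L$. So a trial has at most $4L$ runs and at most $4L$ drains.

\textbf{The good event.} Below we apply Lemma \ref{lem:conc} to $O(n^2)$ martingales for the head, $O(n^2L)$ for the floors, and $O(n)$ for each run or trial. We also apply it to the total number of arrivals. We work on the event that all these bounds hold. In particular, there are at most $2n$ arrivals. We will use $\sum_{k\le2n}1/k\le L$.

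A drain consists of at most $N+1$ departures at rate $\mx$. By Chernoff's bound, it lasts more than $2(N+1+L)/\mx$ with probability at most $2^{N+1}e^{-(N+1+L)}\le e^{-L}$. We exclude these events too. The resulting \emph{good event} has probability at least $1-O(n^{-3}L)\ge1-1/n$.

\subsection{Lemmas}

The following lemmas hold on the good event. The last three concern the case $s_0<S$.

\begin{lemma}[Head]\label{lem:head}
For every head state $s$ and all $x\ge0$, we have $G_s(x)\le\bar G_s(x)\le G_s(x)+\gamma(s)$. Here $\gamma(s)=9\sqrt{L/\tau}+2/n$, and $\tau$ is the time spent so far in the group of $s$. At elapsed time $u$ of a run,
\begin{equation}\label{eq:run}
\rho u-(\text{value admitted in the run})\le Y+\int\gamma(X)\ind\{X<s_0\}+\psi(2u)+s_0,
\end{equation}
where the integral is over the elapsed part of the run.
\end{lemma}

\begin{lemma}[Floors]\label{lem:floor}
At all times, $f(s)\le b^*(s)+1/n$ for every $s<S$. If a job is admitted in a state $s\ge s_0+1800L$, then
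\[
\Lambda_s(f(s))\le\mx\Big(1+\frac{2160L}{s-s_0}\Big).
\]
\end{lemma}

The floors do not change during a run. For a run with target $\rho$ and cap $K$, let $G^f_s$ be defined like $G_s$, but with only the classes such that $r^{(i)}(s)>f(s)$. Put $G_K^f=0$ and $b(K)=0$, and define
\begin{equation}\label{eq:b}
b(s-1)=\big[\rho-G^f_s(b(s))\big]^+/\mx,\qquad s=K,\dots,s_0.
\end{equation}
This vector is determined at the start of the run. It satisfies $0\le b\le\rho/\mx\le1$.

\begin{lemma}[Tail prices]\label{lem:price}
Throughout a run, $b(s)-2B/A(s)\le p(s)\le b(s)$ for $s_0-1\le s<K$. Here $A(s)$ counts the earlier admissions, and the lower bound is void if $A(s)=0$.
\end{lemma}

\begin{lemma}[Stopping rules]\label{lem:stop}
Suppose $\rho\le\rho^*-2/N$. A run with $K\ge K^*$ does not end by (S1). A run with $K\le K^*$ does not end by (S2).
\end{lemma}

\subsection{Proofs}

\paragraph{Proof of Lemma \ref{lem:head}}
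The rates are constant on each group. So $\tau(\hat G_s(x)-G_s(x))$ is a martingale, with quadratic variation at most $\tau$. Apply Lemma \ref{lem:conc} for each head state and each multiple $x$ of $1/n$ in $[0,2]$. Both functions are non-increasing in $x$ and vanish for $x\ge1$, and $G_s$ is $1$-Lipschitz. Hence $|\hat G_s-G_s|\le\beta$ on $[0,\infty)$. It follows that $0\le\bar G_s-G_s\le\min(1,2\beta)$. This minimum is at most $\gamma(s)$, as one checks separately for $\tau\le L$ and $\tau>L$.

Let $M$ be the compensated sum, over the run, of $(v-p(s))^+$ at arrivals in head states and of $p(s-1)$ at departures from head states. The weights lie in $[0,1]$ by \eqref{eq:plausible}. Since $\mu(s)p(s-1)\le\rho\le1$, the quadratic variation is at most $2u$. Thus $|M|\le\psi(2u)$.

In the head, a job is admitted exactly when $v>p(s)$. Its value is then $(v-p(s))^++p(s)$. The left side of \eqref{eq:run} therefore equals
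\[
Y+\int\big(\rho-F_X(p)\big)\ind\{X<s_0\}-M
+\sum_{s<s_0}\Big[\sum_{\text{departures from }s+1}p(s)-\sum_{\text{admissions in }s}p(s)\Big].
\]
By \eqref{eq:head} and \eqref{eq:plausible}, we have $\bar G_s(p(s))+\mu(s)p(s-1)\ge\rho$ in every head state. Hence $\rho-F_s(p)\le\gamma(s)$. Each square bracket is an alternating sum of a non-decreasing sequence in $[0,1]$, so it is at most $1$. \qed

\paragraph{Proof of Lemma \ref{lem:floor}}
Both claims are immediate if $\mx\ge1$, so assume $\mx<1$. Consider the moment when the floor $x$ of $I_{k+1}$ is set, and write $W=W_k$. Let $\bar\nu(\cdot)$ be the compensator of $\nu(\cdot)$. At every grid point in $[0,2]$, Lemma \ref{lem:conc} gives $|\nu-\bar\nu|\le\psi(\bar\nu)$. Monotonicity in the state gives
\begin{equation}\label{eq:sandwich}
z\,\Lambda_{s_0+2W}(\cdot)\le\mx\bar\nu(\cdot)\le z\,\Lambda_{s_0+W}(\cdot).
\end{equation}

\emph{The floor is not too high.} Suppose $x>0$. Then $x'=x-n^{-2}$ violates \eqref{eq:floor}. Since $1+L/W\le2$, this forces $\bar\nu(x')>(1+L/W)z$. By \eqref{eq:sandwich}, $\Lambda_{s_0+W}(x')>(1+L/W)\mx$. Proposition \ref{prop:bias}(iii) gives
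\[
b^*(s_0+W)\ge x'-(1+L/W)^{-W}\ge x'-2^{-L}\ge x-1/n.
\]
The first claim follows because $b^*$ is non-decreasing on the tail.

\emph{The floor is high enough.} We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
z\ge\frac{W^2}{1800L}
\qquad\text{and}\qquad
\Lambda_s(x)\le\mx\Big(1+\frac{540L}W\Big)\text{ for }s\in I_{k+1}.
\end{equation}

The first inequality implies the second. Indeed, it gives $z\ge450L$, so $\psi(3z)\le6\sqrt{Lz}\le0.3z$. By \eqref{eq:floor},
\[
\bar\nu(x)-\psi(\bar\nu(x))\le(1+L/W)z+\psi(2z)\le2.3z.
\]
For $V\ge3z$ we have $V-\psi(V)\ge0.9V\ge2.7z$. Hence $\bar\nu(x)<3z$, and so $\bar\nu(x)\le(1+L/W)z+12\sqrt{Lz}$. Now use \eqref{eq:sandwich} and $1+12\sqrt{1800}\le540$.

It remains to prove the first inequality. For $k=0$, the queue has been drained through all of $I_0$, so at least $900L$ departures occurred there. Their compensator is $z$. Thus $z+\psi(z)\ge900L$, which forces $z\ge450L$.

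Let $k\ge1$. No job is admitted in $I_k$ before its floor is set. By induction, the admission rate in $I_k$ is therefore always at most $(1+\epsilon)\mx$, where $\epsilon=1080L/W\le1$. The compensated number of admissions minus departures in $I_k$ has quadratic variation at most $3z$.

Consider the first time the queue reaches $I_{k+1}$, and the last time before that when it entered $I_k$ from below. Between these times, admissions in $I_k$ exceed departures by exactly $W$. Hence $W\le\epsilon z+2\psi(3z)$. If $z<W^2/(1800L)$, the right side is less than $0.6W+0.25W$, a contradiction.

This proves \eqref{eq:ind}. The second claim follows because $s-s_0<4W$ on $I_{k+1}$. \qed

\paragraph{Proof of Lemma \ref{lem:price}}
Put $y^\circ(s)=A(s)b(s)$. For $s_0\le s\le K$, define
\[
\zeta(s)=\sum_{\substack{\text{arrivals in }s\\ v>f(s)}}(v-b(s))^+ +y^\circ(s-1)-\big(G^f_s(b(s))+\mx b(s-1)\big)\tau(s).
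\]
The sum is over the run, and it is omitted for $s=K$.

The run starts below $s_0$. So $A(s-1)$ differs by at most one from the number of departures from $s$. For an interval $J\subseteq[s_0,K]$, the sum $\sum_{s\in J}\zeta(s)$ is therefore within $N+1$ of a martingale. The quadratic variation of this martingale grows at rate at most $1+\rho\le2$, and the run lasts at most $t/L$. We apply Lemma \ref{lem:conc} to every $J$. Since $t\ge a\ge L^6$, we obtain, at all times of the run,
\begin{equation}\label{eq:intervals}
\Big|\sum_{s\in J}\zeta(s)\Big|\le\psi(2t/L)+N+1\le B.
\end{equation}

We now use induction on the arrivals of the run. Suppose that $p\le b$ held at all arrivals so far. Then every job with $v>\max\{f(s),b(s)\}$ in a tail state $s<K$ has been admitted. The sum in the definition of $\zeta(s)$ thus equals $\phi_s(y^\circ(s))$.

By \eqref{eq:b}, $G^f_s(b(s))+\mx b(s-1)\ge\rho$, with equality if $b(s-1)>0$. Treating the cases $b(s-1)>0$ and $b(s-1)=0$ separately, we get
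\begin{equation}\label{eq:ycirc}
y^\circ(s-1)=\big[\rho\tau(s)-\phi_s(y^\circ(s))+\zeta(s)\big]^+.
\end{equation}
Compare this with \eqref{eq:y}, and let $e=y^\circ-y$, so that $e(K)=0$. As $\phi_s$ is non-increasing and $1$-Lipschitz,
\[
e(s-1)^+\le\big[e(s)^++\zeta(s)\big]^+,\qquad
(-e(s-1))^+\le\big[(-e(s))^+-\zeta(s)\big]^+.
\]
These are Lindley recursions \cite{Li}. Unrolling them and using \eqref{eq:intervals} gives
\[
|e(s-1)|\le\max_{s\le j\le K}\big|\zeta(s)+\dots+\zeta(j)\big|\le B.
\]
So $(y(s)-B)/A(s)$ stays in $[b(s)-2B/A(s),\,b(s)]$ until the next arrival, whenever $A(s)\ge1$. Taking the running supremum and clipping preserve both bounds, because $b(s)\in[0,\rho/\mx]$. In particular $p\le b$ at the next arrival, which completes the induction. \qed

\paragraph{Proof of Lemma \ref{lem:stop}}
We first show that $b\le w_K$ on $\{s_0-1,\dots,K-1\}$. This holds at $K-1$, since $\rho\le\rho^*$. Suppose it holds at $s$. Lemma \ref{lem:floor} gives $f(s)\le b^*(s)+1/n\le w_K(s)+1/N$. Therefore
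\[
G^f_s(b(s))\ge G^f_s(w_K(s))\ge G_s(w_K(s))-1/N.
\]
Since $\rho\le\rho^*-2/N$ and $w_K\ge0$, comparing \eqref{eq:b} with \eqref{eq:w} gives $b(s-1)\le w_K(s-1)$.

\emph{Case $K\ge K^*$.} By Lemma \ref{lem:price} and Proposition \ref{prop:cap}(i), $p(s_0-1)\le b^*(s_0-1)$. If $p(s)\le b^*(s)$ in a head state, then $\bar G_s(p(s))\ge G_s(b^*(s))$. For $s\ge1$, equations \eqref{eq:head} and \eqref{eq:bellman} then give $p(s-1)\le b^*(s-1)$. So $p\le b^*\le1$ on the head, and $\bar G_0(p(0))\ge\rho^*\ge\rho$. The target stays plausible.

\emph{Case $K\le K^*$.} Let $D(s)$ be the sum of $(b(s)-v)^+$ over the jobs admitted in state $s$ during the run. The value admitted in $s$ is $\phi_s(y^\circ(s))+y^\circ(s)-D(s)$. By \eqref{eq:ycirc},
\[
\rho\tau(s)-(\text{value admitted in }s)\le y^\circ(s-1)-y^\circ(s)-\zeta(s)+D(s).
\]
We sum over $s_0\le s\le K$ and use \eqref{eq:intervals}. At the $k$-th departure from $s_0$ we have $A(s_0-1)=k$, so $p(s_0-1)\ge b(s_0-1)-2B/k$. The number of these departures is at least $A(s_0-1)-1$. It follows that
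\begin{equation}\label{eq:Y}
Y\le1+2BL+B+\sum_{s=s_0}^{K-1}D(s).
\end{equation}

Let $x_k=\max\{p(s),f(s)\}$ be the threshold in force at the $k$-th admission in state $s$. Then $x_k\ge b(s)-4B/k$. For $k\ge2$ this follows from Lemma \ref{lem:price}, and for $k=1$ from $b(s)\le1$. Given the past and the occurrence of this admission, its mean contribution to $D(s)$ is
\[
\bar D_k(s)=\frac1{\Lambda_s(x_k)}\sum_i\lambda^{(i)}(s)\big(b(s)-r^{(i)}(s)\big)\ind\{x_k<r^{(i)}(s)<b(s)\}.
\]
The actual contributions minus these means, summed over the tail, form a martingale with weights in $[-1,1]$. Its quadratic variation is at most $t/L$. Hence $\sum_sD(s)\le B+\sum_s\sum_k\bar D_k(s)$.

We bound $\sum_k\bar D_k(s)$ in two ways. First, $\bar D_k(s)\le4B/k$, so the sum is at most $4BL$. Second, consider a class with $g=b(s)-r^{(i)}(s)>0$. It contributes only if $r^{(i)}(s)>f(s)$ and $k\le4B/g$. Whenever it does, $\Lambda_s(x_k)\ge\Lambda_s(b(s))$. Thus, if $\Lambda_s(b(s))>0$,
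\begin{equation}\label{eq:ratio}
\sum_k\bar D_k(s)\le4B\,\frac{\big(\Lambda_s(f(s))-\Lambda_s(b(s))\big)^+}{\Lambda_s(b(s))}.
\end{equation}

Use the first bound for the states with $s-s_0<1800L$ or $K-2-s<2L$. There are at most $1804L$ of them, and they contribute at most $7216BL^2$.

In every other state, $b\le w_K$ and Proposition \ref{prop:cap}(ii) give
\[
\Lambda_s(b(s))\ge\mx\Big(1-\frac L{K-2-s}\Big)\ge\frac{\mx}2.
\]
If any job is admitted there, Lemma \ref{lem:floor} bounds \eqref{eq:ratio} by
\[
8B\Big(\frac{2160L}{s-s_0}+\frac L{K-2-s}\Big).
\]
The sum of this over $s$ is at most $17288BL^2$. Substituting in \eqref{eq:Y} gives $Y<C_1BL^2$ throughout the run. \qed

\paragraph{Proof of Proposition \ref{prop:trial}}
(i) For the upper bound, apply \eqref{eq:dual} with $b=b^*$. The compensator is $\rho^*u$. By Proposition \ref{prop:bias}(i), the quadratic variation is at most $2u$. So the admitted value is at most $\rho^*u+\psi(2t)+s_0+N$.

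For the lower bound, suppose the trial spends times $u_1,\dots,u_d$ in the $d$ groups. Since $\gamma$ decreases with the occupation time, the integrals in \eqref{eq:run} add up to at most
\[
\sum_{j=1}^d18\sqrt{Lu_j}+2\le18\sqrt{dLt}+2.
\]

Let $s_0<S$. The deficit $Y$ has no upward jumps, so rule (S2) ensures $Y\le C_1BL^2$ in every run, whatever the target and the cap. A drain adds at most $2(N+1+L)$ to the shortfall, since $\rho\le\mx$. We sum \eqref{eq:run} over at most $4L$ runs and add the drains. The total shortfall is $O(\sqrt{dLt}+\sqrt t\,L^3+s_0L)$.

Let $s_0=S$. Then $-Y$ is the compensated sum of the weight $\rho/\mx$ over the departures from $S$. So $Y\le\psi(t)$, and the shortfall is $O(\sqrt{dLt}+S)$.

In both cases (i) holds for a sufficiently large absolute constant $C_2$.

(ii) Let $s_0<S$. We have $\rho\le\rho^*-2/N$, so Lemma \ref{lem:stop} shows that the candidate $K^*$ is never removed. If $s_0=S$, then $p(S-1)\le b^*(S-1)$. The head induction in the proof of Lemma \ref{lem:stop} shows that the target stays plausible. \qed

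\paragraph{Proof of Theorem \ref{thm:main}}
Only jobs of positive value are admitted, so the regret never exceeds $n$. This settles the cases $n<n_0$, $n<a$ and $n<s_0$. In the remaining case, the complement of the good event contributes at most $1$ to the expected regret.

On the good event, we claim that $\rho^*\in[\rho_-,\rho_-+\delta]$ at every visit to line 2. This is true initially. Consider a trial of line 3, with target $\rho=\rho_-+\delta/2$.
\begin{itemize}
\item If it succeeds, Proposition \ref{prop:trial}(i) gives $\rho^*\ge\rho-2\Phi(t)/t=\rho_-+\delta/4$.
\item If it fails, Proposition \ref{prop:trial}(ii) gives $\rho^*<\rho+2/\sqrt t\le\rho+\Phi(t)/t<\rho_-+3\delta/4$.
\end{itemize}
This proves the claim.

The regret of such a trial, even if the horizon interrupts it, is at most $\delta t/2+\Phi(t)=5\Phi(t)$. There are at most $L$ of these trials, and their lengths are below $n$ and grow geometrically. Their total regret is $O(C_2(\sqrt{an}+a'L))$.

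In line 4 we have $\delta\le8\Phi(n)/n$. The target $\rho$ satisfies $2/\sqrt n\le\rho^*-\rho\le9\Phi(n)/n$. If $\rho<0$, rejecting all jobs costs at most $9\Phi(n)$. Otherwise the trial does not fail, and it costs at most $10\Phi(n)$.

Substituting the values of $a$ and $a'$ gives \eqref{eq:main1} for $s_0<S$ and \eqref{eq:main2} for $s_0=S$. In the latter case, \eqref{eq:main2} implies \eqref{eq:main1}. \qed

\section{Lower Bounds}\label{app:lower}

\paragraph{Proof of Theorem \ref{thm:lower}}
In rescaled units the two values are $1$ and $1/2$, and $\mx=1/4$. Take $\lambda^{(2)}(s)=1/2$. In each case we define a base instance, a vector $b$ with $F_s(b)=\rho_0$ for all $s$, and a set of states $\mathcal K$.

\emph{For (i).} By setting all rates to zero in the states $s\ge c$, we may assume $S=c$. Let
\[
\lambda^{(1)}(s)=(c-s)\mu,\qquad b\equiv\tfrac12,\qquad\rho_0=\tfrac18,\qquad\mathcal K=\{k:3c/4\le k\le7c/8\}.
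\]

\emph{For (ii).} Let $\lambda^{(1)}(0)=5/16$ and $\lambda^{(1)}(S-1)=1/12$, and let $\lambda^{(1)}(s)=1/16$ in the other states. Let $b(S-1)=5/8$, and $b(s)=1/2$ in the other states. Then $\rho_0=5/32$. Take $\mathcal K=\{1,\dots,S-2\}$.

In both cases $M=|\mathcal K|\ge S/10\ge12$, and $\lambda^{(1)}(k)\in[1/32,1/16]$ for $k\in\mathcal K$. Put $\epsilon=\frac1{40}\sqrt{M/n}\le1/32$. Instance $k$ is the base instance with $\lambda^{(1)}(k)$ increased by $\epsilon$. In case (i), $n\ge c^3$ ensures $\epsilon\le\mu$, so the rates remain non-increasing. In instance $k$,
\[
F_s(b)=\rho_0+\frac\epsilon2\ind\{s=k\}.
\]

\emph{Optimal gain.} Consider the policy that admits class 1 whenever there is room, and class 2 only in the states $s<k$. The ratio of its birth rate in $s$ to $\mu(s+1)$ is at least $2$ for $s<k$, and at most $1/2$ for $s\ge k$. Its stationary law $q$ thus satisfies $q(s)\le2^{-|s-k|}q(k)$, so $q(k)\ge1/3$.

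This policy admits every job with $v>b(s)$ and none with $v<b(s)$. By detailed balance, its gain is $\sum_sq(s)F_s(b)\ge\rho_0+\epsilon/6$.

\emph{Reward of an algorithm.} Let $\tau_k$ be the time spent in state $k$ during $[0,n]$. Write $\mathbb P_0$ and $\mathbb P_k$ for the laws of the observations in the base instance and in instance $k$. By \eqref{eq:dual}, the expected reward in instance $k$ is at most
\[
\rho_0n+\frac\epsilon2\,\mathbb E_k[\tau_k]+S.
\]
Choose $k\in\mathcal K$ with $\mathbb E_0[\tau_k]\le n/M$, and let $\lambda$ be the base rate $\lambda^{(1)}(k)$. The two laws differ only in this intensity, so
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=\mathbb E_0[\tau_k]\Big(\epsilon-\lambda\ln\frac{\lambda+\epsilon}\lambda\Big)\le\frac nM\cdot\frac{\epsilon^2}{2\lambda}\le\frac1{100}.
\]
Pinsker's inequality gives $\mathbb E_k[\tau_k]\le n/M+n/\sqrt{200}\le n/6$. The expected regret in instance $k$ is therefore at least
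\[
\frac{\epsilon n}6-\frac{\epsilon n}{12}-S=\frac{\sqrt{Mn}}{480}-S\ge\frac{\sqrt{Sn}}{1520}-S.
\]
This is at least $\sqrt{Sn}/2000$ when $n\ge CS$ and $C$ is large enough. Since $S=c$ in case (i), both claims follow. \qed

\end{document}
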